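# VALUE AND POLICY APPROXIMATION IN CONCAVE INFINITE-HORIZON PROBLEMS: NEARLY EXPONENTIAL VERSUS QUASI-POLYNOMIAL SIZE FOR SMALL MEAN LOSS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Deterministic discounted problems with $d$ state variables, convex constraints and a bounded concave reward are studied, without smoothness or strict concavity. The state space has polynomially bounded diameter, every set of feasible decisions contains a cube of inverse-polynomial side, and the initial state is uniform on a unit cube whose double lies in the state space. For a fixed discount factor, $\exp(\Theta(\varepsilon^{-1}\ln^2 d))$ bits are shown to be sufficient, and in the worst case necessary, to specify a stationary policy with mean loss $\varepsilon$. Networks with two hidden layers attain this bound. If decisions are instead obtained by exact one-step maximization against an approximate value function, with lexicographic tie-breaking, then every approximating family needs $\exp(d^{1-\eta})$ bits. Here $\eta>0$ is arbitrary, the required accuracy depends on $\eta$ and the discount factor but not on $d$, and the degrees of the polynomial bounds depend on $\eta$.

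**AMS Classification:** 90C39, 41A46, 41A63

**Keywords:** Dynamic programming, Infinite horizon, Curse of dimensionality, Error propagation, Neural networks.

## 1. INTRODUCTION

The object of this paper is the problem

$$
\text{Problem }\Sigma_\infty:\qquad J^o(x_0)=\sup\Big\{\sum_{t=0}^\infty\beta^t h(x_t,x_{t+1}) :\ (x_t,x_{t+1})\in D,\ t=0,1,\dots\Big\}.
$$

The *state space* $X\subset\mathbb R^d$ and the *correspondence* $D\subseteq X\times X$ are convex, the *reward* $h$ is concave, and $0<\beta<1$. We write $D(x)=\{y:(x,y)\in D\}$.

There are two standard ways of storing an approximate solution. In *value function approximation*, one stores a function $\tilde J$ and moves from $x$ to a maximizer of $h(x,\cdot)+\beta\tilde J$ over $D(x)$. In *policy function approximation*, one stores a map $f$ and moves to $f(x)$.

Gnecco and Sanguineti [8] asked which approach is preferable. They estimated the propagation of supremum-norm errors for both. In favor of the first they cited the greater smoothness of $J^o$. In favor of the second they argued that it avoids the maximization step, so that errors in the mean might suffice. They verified this for one stage and left the multistage case open [8, Section 6.2].

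We answer the question in terms of the dimension. Let $\mathsf P(d,R,\varepsilon)$ and $\mathsf V(d,R,\varepsilon)$ be the numbers of bits that must be stored, by the best family of policies and of approximate value functions respectively, to guarantee mean loss at most $\varepsilon$ on every problem satisfying Assumption 2.1. The parameter $R$ bounds the size of $X$ and the thinness of the sets $D(x)$. Precise definitions are in Section 2.

**Theorem 1.1.** *Fix $\beta\in(0,1)$, an integer $T\ge1$, and*
$$0<\varepsilon<\varepsilon_T:=10^{-7}(1-\beta)(\beta/3)^T/(T+1).$$
*Let $R=d^{2T+4}$. For all sufficiently large $d$,*
$$
c\,\varepsilon^{-1}\ln^2 d\ \le\ \ln\mathsf P(d,R,\varepsilon)\ \le\ C\,\varepsilon^{-1}\ln^2 d,
$$
$$
c\,d^{T/(T+1)}\ \le\ \ln\mathsf V(d,R,\varepsilon)\ \le\ C\,d\ln d,
$$
*where $c,C>0$ depend only on $\beta$ and $T$.*

Thus, for this class and criterion, concavity removes the exponential dependence on $d$ for policies. No choice of approximators does the same for value functions.

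Earlier dimension-robust bounds rely on smoothness that grows with $d$ [7, 9] or on compositional structure [10, 11]. Mean-error bounds for value iteration rely on bounded density ratios [14], which may fail completely under deterministic dynamics. The exponential entropy of concave functions in the supremum norm [3] does not settle the question, since a poor uniform approximation can produce good decisions. Indeed, entropies in the mean can be far smaller: Bizeul and Klartag [1] obtain polynomial ones for Lipschitz functions in Gaussian space.

The closest comparison of the two approaches that we know is by Feng and Zhong [6]. They construct discrete problems whose optimal policy has constant-depth circuits while the exact optimal value is P-complete. See also [5] for shallow networks, [18] for state aggregation, and [20] for an opposite separation involving action-value functions. Theorem 1.1 needs no complexity hypothesis, allows arbitrary approximators, and measures closed-loop performance. Its upper bound for policies holds for every problem in the class.

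Section 2 fixes the setting. Section 3 treats value functions. Section 4 constructs the policies, and Section 5 shows that their size is optimal up to the constant in the exponent. Section 6 compares the approaches, and Section 7 discusses extensions. Two technical lemmas are proved in the Appendix.

## 2. THE CLASS OF PROBLEMS AND THE COST OF AN APPROXIMATION

By $|\cdot|$ we denote the Euclidean norm, and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive constants, absolute unless otherwise stated. The following is a quantitative form of [8, Assumption 5.1].

**Assumption 2.1.** *For a given $R\ge1$:*

*(i) $X$ is compact and convex, and $[-1,1]^d\subseteq X\subseteq[-R,R]^d$;*

*(ii) $D$ is compact and convex, and for every $x\in X$ the set $D(x)$ contains a translate of $[-1/R,1/R]^d$;*

*(iii) $h:D\to[-1,0]$ is continuous and concave.*

The initial state $x_0$ is always uniform on $[-\frac12,\frac12]^d$.

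A *policy* is a Borel map $f:\mathbb R^d\to\mathbb R^d$, and $J_f(x_0)$ is the discounted reward of the path $x_{t+1}=f(x_t)$. If a transition is infeasible, its reward and all later ones are counted as $-1$, so any feasible repair does at least as well. The *mean loss* is the normalized $\mathcal L_1$ error
$$
\mathcal E(f)=(1-\beta)\,\mathbb E\,[J^o(x_0)-J_f(x_0)].
$$

An *approximate value function* is any upper semicontinuous $\tilde J:[-R,R]^d\to\mathbb R$. It need not be concave or close to $J^o$. Its *greedy policy* selects the lexicographically first maximizer of $h(x,\cdot)+\beta\tilde J$ over $D(x)$. This selection is Borel, and "first maximizer" always refers to it.

We define $\mathsf P(d,R,\varepsilon)$ as the least base-2 logarithm of the cardinality of a family of policies that contains, for every problem satisfying Assumption 2.1, a member with $\mathcal E\le\varepsilon$. We define $\mathsf V(d,R,\varepsilon)$ in the same way for approximate value functions and their greedy policies. In both cases the member may be chosen with full knowledge of the problem.

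## 3. ERROR PROPAGATION THROUGH THE MAXIMIZATION STEP

From now on $0<\varepsilon\le\frac12$, and we put
$$\Gamma=\frac{Rd}{\varepsilon(1-\beta)}.$$

### 3.1. An upper bound

**Proposition 3.1.** $\mathsf V(d,R,\varepsilon)\le\Gamma^{Cd}$.

*Proof.* Let $s=\varepsilon(1-\beta)/3$ and cover $[-R,R]^d$ by closed grid cubes of side $s/R$. To a cube contained in $X$, assign the infimum of $J^o$ on it, rounded down to a multiple of $s$. To the other cubes assign $-1/(1-\beta)$. Let $\tilde J(y)$ be the largest number assigned to a cube containing $y$. This function is upper semicontinuous, is specified by $\Gamma^{Cd}$ bits, and satisfies $\tilde J\le J^o$ on $X$.

Given $x$, let $y^o$ be an optimal decision, let $z$ be the center of the cube in Assumption 2.1 (ii), and put $y=(1-s)y^o+sz$. A grid cube containing $y$ lies in $(1-s)y^o+sD(x)$. Concavity of $J^o$ and $h$ gives
$$
\tilde J(y)\ge J^o(y^o)-\frac{s}{1-\beta}-s,\qquad h(x,y)\ge h(x,y^o)-s .
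$$
Hence the greedy decision $y'$ satisfies $h(x,y')+\beta J^o(y')\ge J^o(x)-\varepsilon$. Summing along the path with weights $\beta^t$ gives $\mathcal E\le\varepsilon$. ■

### 3.2. A nearly exponential lower bound

**Theorem 3.2.** *Fix $\beta$ and $T\ge1$. There is $c_T>0$ such that the following holds for all large $d$, with $R=d^{2T+4}$. For every family of approximate value functions specified by at most $\exp(c_Td^{T/(T+1)})$ bits, there is a problem satisfying Assumption 2.1 on which all their greedy policies have mean loss at least $\varepsilon_T$.*

That maximization exploits approximation errors is an old observation [19]. Here the effect is made to compound.

The decision maker should copy one block of the state at each stage. The initial state selects one of exponentially many *addresses*, and each address offers a tiny bonus for writing its own random pattern on $L$ coordinates. A greedy policy that copies well cannot systematically refuse this bonus, because the pattern looks like ordinary data. Once the pattern is written, the address stands out from its competitors. Concavity then permits a bonus $L$ times larger, for a pattern on $L^2$ coordinates. After $T$ stages the state lies in a penalized region that accurate copying almost never visits.

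**The construction.** Throughout, $d\to\infty$ with $\beta$ and $T$ fixed. Put
$$
L=\Big\lfloor\Big(\frac d{T+2}\Big)^{1/(T+1)}\Big\rfloor,\quad m=L^{T+1},\quad K=\lfloor10^{-5}L^T\rfloor,\quad \varrho_t=d^{2(t-T-2)} .
$$
Note that $\varrho_0=1/R$ and $L^{T-1}=o(K)$. The addresses are the vectors $\sigma\in\{-1,1\}^K$. The next lemma is proved in the Appendix.

**Lemma 3.3.** *For large $K$ there are numbers $E_\sigma\in[-K,K]$ with the following property. Put $S_\sigma(\xi)=400\langle\sigma,\xi\rangle+E_\sigma$. The set $\Xi$ of those $\xi\in[-\frac12,\frac12]^K$ for which some address $\sigma=\sigma(\xi)$ satisfies*
$$
\sum_{\tau\ne\sigma}e^{2(S_\tau(\xi)-S_\sigma(\xi))}\le\tfrac12 \tag{1}
$$
*has measure at least $1/10$.*

For each address $\sigma$ and each $1\le t\le T$, draw a uniform subset $I^t_\sigma\subset\{1,\dots,m\}$ of size $L^t$ and a uniform vector $a^t_\sigma\in[-\frac12,\frac12]^m$, all independently. We call these the *data* of $\sigma$. Define
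$$
\ell^t_\sigma(y)=L^{-t}\sum_{i\in I_\sigma^t}\operatorname{sgn}(a^t_{\sigma,i})\,y_i,\qquad \ell^0_\sigma=0 .
$$

The state consists of blocks $y,z^1,\dots,z^T\in[-1,1]^m$, a block $\xi\in[-1,1]^K$, a clock $u=(u^1,\dots,u^{T+1})\in[0,1]^{T+1}$, and idle coordinates in $[-1,1]$. The clock is stored as $R(u-u^*)$, where $u^*=(1/R,1-1/R,\dots,1-1/R)$. Thus Assumption 2.1 (i) holds. Subscripts on these blocks indicate time, and primes indicate the next state. Put
$$
w^t=(\xi,z^{t+1},\dots,z^T),\qquad \mathsf Su=(1,u^1,\dots,u^T),\qquad \|u\|_*=\max_t|u^t|/\varrho_{t-1}.
$$
The correspondence $D$ is defined by
$$
\|u'-\mathsf Su\|_*\le1,\qquad \|w'^{\,t}-w^t\|_\infty\le\varrho_t+3u^t\quad(1\le t\le T).
$$
It does not depend on the data, and it satisfies Assumption 2.1 (ii).

For $1\le t\le T$ define the convex functions
$$
\Delta_t(x,x')=\frac{\|y'-z^t\|_1}{m}+\frac{\|w'^{\,t}-w^t\|_\infty}{\varrho_t}+\|u'-\mathsf Su\|_*,
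$$
$$
\Psi_t(x,x')=\frac1K\max_\tau\Big\{S_\tau(\xi)+\frac{L^{t-1}}{32}\,\ell^{t-1}_\tau(y)-\frac{L^{t-1}}{2000}\,\ell_\tau^t(y')\Big\}.
$$
Let also $\Delta_{T+1}(x,x')=\max_\tau(\ell^T_\tau(y)-\frac1{16})_+$ and $\Psi_{T+1}=0$. With $B=10^3(T+1)$, the reward is
$$
h=\frac1B\sum_{t=1}^{T+1}\min\Big\{0,\ -\Delta_t-\Psi_t-403+\frac{3u^t}{\varrho_t}\Big\}. \tag{2}
$$
It is continuous and concave. Since $|\Psi_t|\le402$, each summand lies in $[-809,0]$ on $D$. So Assumption 2.1 (iii) holds.

*Proof of Theorem 3.2.*

**(a) Feasible paths.** Let $e_0=(0,1,\dots,1)$ and $e_{t+1}=\mathsf Se_t$. Initially $\|u_0-e_0\|_*\le2$. By induction, every feasible path satisfies
$$
\|u_t-e_t\|_*\le2,\qquad\|\mathsf Su_t-e_{t+1}\|_*\le2d^{-2}.
$$
Consider the transition from $x_{t-1}$ to $x_t$, with $t\le T+1$. The $t$-th clock entry is at most $2d^{-2}\varrho_t$, and the others are at least $5/6$. Hence the constraints on $w^s$ are void for $s\ne t$, and only the $t$-th summand of (2) is nonzero:
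$$
Bh(x_{t-1},x')=-\Delta_t-\Psi_t-403+3u^t_{t-1}/\varrho_t\qquad(x'\in D(x_{t-1})). \tag{3}
$$
All rewards after transition $T+1$ vanish.

For $t\le T$, the block $w^{t-1}$ has moved by at most $2\sum_{s<t}\varrho_s\le3d^{-2}\varrho_t$ in the supremum norm up to time $t-1$. Therefore the function
$$
\bar\Delta_t(z,x')=\frac{\|y'-z\|_1}{m}+\frac{\|w'^{\,t}-w_0^t\|_\infty}{\varrho_t}+\|u'-e_t\|_*
$$
satisfies
$$
|\Delta_t(x_{t-1},x')-\bar\Delta_t(z^t_0,x')|\le6d^{-2}\qquad(x'\in X). \tag{4}
$$
Moreover, $\Psi_t=K^{-1}\max_\tau S_\tau(\xi_0)+o(1)$ for $t\le T$. So there is a function $A$ such that, uniformly over feasible paths and data,
$$
B\sum_{t\ge0}\beta^th(x_t,x_{t+1})=A(x_0)-\sum_{t=1}^{T+1}\beta^{t-1}\Delta_t(x_{t-1},x_t)+o(1). \tag{5}
$$

The *copying path* keeps $\xi,z^1,\dots,z^T$ fixed, shifts the clock exactly, and sets $y_t=z_0^t$. It has $\Delta_1=\dots=\Delta_T=0$. For any data, Hoeffding's inequality shows that its $\Delta_{T+1}$ is positive with probability at most $2^Ke^{-L^T/128}=o(1)$. By (5), every feasible policy satisfies
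$$
\mathcal E\ \ge\ \frac{(1-\beta)\beta^T}{B}\ \mathbb E\sum_{t=1}^{T+1}\Delta_t(x_{t-1},x_t)-o(1). \tag{6}
$$

**(b) A reference path and a good event.** Fix $\tilde J$ independently of the data. Let $\xi_0\in\Xi$ and $\sigma=\sigma(\xi_0)$, and put $\eta_t=L^{t-1}/(2000K)$. Define $\bar x_0=x_0$ and, for $1\le t\le T$, let $\bar x_t$ be the first maximizer over $x'\in D(\bar x_{t-1})$ of
$$
B\beta\tilde J(x')-\Delta_t(\bar x_{t-1},x')+\eta_t\,\ell^t_\sigma(y'). \tag{7}
$$
This path depends only on $x_0$ and the data of $\sigma$.

For $1\le t<T$, let $\mathcal M_t$ be the event
$$
S_\tau(\xi_0)+\frac{L^t}{32}\ell^t_\tau(\bar y_t)\le S_\sigma(\xi_0)+\frac{L^t}{512}\qquad\text{for all }\tau\ne\sigma .
$$
Condition on $x_0$ and the data of $\sigma$. For $\tau\ne\sigma$, the signs in $\ell_\tau^t$ remain independent and uniform, so $\mathbb E\exp(L^t\ell^t_\tau(\bar y_t)/16)\le e^{L^t/512}$. Markov's inequality and (1) show that $\mathcal M_t$ fails with probability at most
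$$
\sum_{\tau\ne\sigma}e^{2(S_\tau(\xi_0)-S_\sigma(\xi_0))}\,e^{L^t/512-L^t/256}\le e^{-L/512}.
$$

Next, for $1\le t\le T$ and $z\in[-\frac12,\frac12]^m$, put
$$
U_t(z)=\max\big\{B\beta\tilde J(x')-\bar\Delta_t(z,x') :\ x'\in X,\ \bar\Delta_t(z,x')\le\tfrac1{200}\big\}.
$$
Let $\hat x_t(z)$ be the first maximizer and $\hat y_t(z)$ its $y$-block. These functions depend on $w_0^t$, but not on $z_0^t$ or on the data. Let $\tilde z^t$ be obtained from $z_0^t$ by replacing the coordinates in $I_\sigma^t$ with those of $a_\sigma^t$. Define the event
$$
\mathcal N_t:\qquad U_t(\tilde z^t)\ge U_t(z_0^t)\quad\text{and}\quad\ell_\sigma^t(\hat y_t(\tilde z^t))\ge\tfrac16 .
$$

Condition on $w_0^t$ and on all data with stage index greater than $t$. The pair $(z_0^t,\tilde z^t)$ is exchangeable, so the first inequality has probability at least $1/2$. For the second,
$$
\ell_\sigma^t(\hat y_t(\tilde z^t))\ge L^{-t}\sum_{i\in I_\sigma^t}|a^t_{\sigma,i}|-L^{-t}\sum_{i\in I^t_\sigma}|\hat y_t(\tilde z^t)_i-\tilde z^t_i| .
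$$
The first average is at least $1/5$ with probability $1-o(1)$. The second has mean at most $1/200$, because $\tilde z^t$ is independent of $I_\sigma^t$. It therefore exceeds $1/30$ with probability at most $0.15$. Hence $\mathcal N_t$ has conditional probability at least $1/3$. The conditioning determines $\xi_0$ and all $\mathcal N_s$ with $s>t$, so these bounds multiply.

Let $\mathcal G$ be the event that $\xi_0\in\Xi$ and all $\mathcal M_t$ and $\mathcal N_t$ hold. Over $x_0$ and the data together,
$$
\mathbb P(\mathcal G)\ge3^{-T}/10-o(1)\ge3^{-T}/11. \tag{8}
$$

**(c) The greedy path on $\mathcal G$.** Let $(x_t)$ be the true greedy path. We claim that on $\mathcal G$
$$
\sum_{t=1}^{T+1}\Delta_t(x_{t-1},x_t)\ge\tfrac1{400}. \tag{9}
$$
Suppose not. We show by induction that $x_t=\bar x_t$ and $\ell_\sigma^t(y_t)\ge1/8$ for $1\le t\le T$.

First, the maximum in $\Psi_t(x_{t-1},x')$ is attained at $\sigma$ for every $x'$. For $t=1$, (1) gives $\sigma$ a lead greater than $1/3$, while the terms involving $y'$ change it by at most $1/1000$. For $t>1$, the induction hypothesis and $\mathcal M_{t-1}$ give a lead of at least $L^{t-1}/512-o(1)$, where $o(1)$ accounts for the motion of $\xi$. The terms involving $y'$ change this lead by at most $L^{t-1}/1000$. By (3), $B$ times the greedy objective differs from (7) by a constant. Thus $x_t=\bar x_t$.

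By (4) and the failure of (9), $x_t$ is admissible in the definition of $U_t(z_0^t)$. So the value of (7) at $x_t$ is at most
$$
U_t(z_0^t)+6d^{-2}+\eta_t\ell^t_\sigma(y_t).
$$
Since $\|z_0^t-\tilde z^t\|_1\le L^t$, inequality (4) gives $\Delta_t(x_{t-1},\hat x_t(\tilde z^t))\le1$. Hence $\hat x_t(\tilde z^t)$ is feasible, and the value of (7) there is at least
$$
U_t(\tilde z^t)-L^t/m-6d^{-2}+\eta_t/6 .
$$
Comparing the two values and using $\mathcal N_t$,
$$
\ell_\sigma^t(y_t)\ge\frac16-\frac{2L^t}{m\eta_t}=\frac16-\frac{4000K}{L^T}\ge\frac18 .
$$
This completes the induction. It follows that $\Delta_{T+1}\ge1/16$, a contradiction. So (9) holds.

**(d) One problem for the whole family.** Let $\Theta$ be the probability of $\mathcal G$ over $x_0$ alone. It is a function of the independent data of the $2^K$ addresses.

If $S_\tau(\xi_0)<\max_\sigma S_\sigma(\xi_0)-K$, then $\tau\ne\sigma(\xi_0)$ and the inequalities for $\tau$ in the events $\mathcal M_t$ hold automatically. So the data of $\tau$ can affect $\mathcal G$ only when
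$$
\sum_{i=1}^K(-\tau_i\xi_{0,i})_+\le\frac{3K}{800}.
$$
Since $\mathbb E\exp(-20(-\tau_i\xi_{0,i})_+)\le0.55$, this has probability at most $(0.55\,e^{0.075})^K\le0.6^K$. Changing the data of one address therefore changes $\Theta$ by at most $0.6^K$. The bounded differences inequality [2, Theorem 6.2] and (8) give
$$
\mathbb P\big(\Theta<3^{-T}/22\big)\le\exp\big(-2\,(3^{-T}/22)^2\,0.72^{-K}\big).
$$
As $1/0.72>e^{1/4}$, a union bound covers any family specified by at most $e^{K/4}$ bits. For some choice of the data, every member then has $\Theta\ge3^{-T}/22$. By (6) and (9), its mean loss is at least
$$
\frac{(1-\beta)(\beta/3)^T}{8800\,B}-o(1)\ge\varepsilon_T .
$$
Finally, $K/4\ge c_Td^{T/(T+1)}$. ■

**Remark 3.4.** For $T=1$ no constraints are needed. Delete the clock, take $X=[-1,1]^d$ and $D=X\times X$, keep only the first term in $\Delta_1$ and $\bar\Delta_1$, and set $h=-(\Delta_1+\Psi_1+\Delta_2+402)/B$. Steps (b)–(d) are unchanged. Inequality (6) follows by replacing $y_1$ with $z_0^1$ in the greedy path. Hence $\mathsf V(d,1,\varepsilon)\ge\exp(c\sqrt d)$ for $\varepsilon<\varepsilon_1$ and large $d$.

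## 4. MEAN ERRORS IN POLICY FUNCTION APPROXIMATION

**Theorem 4.1.** *Under Assumption 2.1, a policy with $\mathcal E\le\varepsilon$ exists in each of the following forms.*

*(i) A network with two hidden layers, activation $s_+$, and at most $\exp(C\varepsilon^{-1}\ln^2\Gamma)$ units. Only its output weights depend on the problem, and they are specified by $\exp(C\varepsilon^{-1}\ln^2\Gamma)$ bits.*

*(ii) A network with one hidden layer, real weights, and at most $\exp(C\varepsilon^{-2}\ln^3\Gamma)$ units. The units may be Gaussian, or may have any prescribed nonpolynomial $\mathcal C^\infty$ activation.*

The proof first builds a nearly optimal plan as a low-order function of $x_0$. The noise operator and the orthogonal decomposition used there are standard [15, Chapter 8], and truncation at logarithmic order is familiar from estimates of the $K$-convexity constant [17].

Such a plan is not a policy, since a policy sees only the current state, whose distribution has no product structure. We therefore write the time and a quantized copy of $x_0$ into the low-order digits of the state. Signalling through the state goes back to Witsenhausen [21], and the encoding is a form of quantization index modulation [4].

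### 4.1. A nearly optimal plan of low order

Put
$$
\theta=\frac\varepsilon8,\qquad N=\Big\lceil\frac{\ln(1/\theta)}{1-\beta}\Big\rceil,\qquad r=\frac1{8R^3},\qquad\mu=\theta r .
$$

**Lemma 4.2.** *There is a path $\mathbf z=(z_0,z_1,\dots)$ with $z_0=0$ and $(z_t,z_{t+1})+[-r,r]^{2d}\subset D$ for every $t$.*

*Proof.* Let $z_{t+1}$ be the center of a cube of half-side $1/R$ in $D(z_t)$. Then $z_t+[-1/R,1/R]^d\subset X$ for all $t$. Let $s=Rr$ and $\|u\|_\infty,\|v\|_\infty\le r$. The point $x'=z_t+u/s$ lies in $X$. Choosing $y'\in D(x')$, we have
$$
(z_t+u,z_{t+1}+v)=s(x',y')+(1-s)(z_t,y''),\qquad y''=z_{t+1}+\frac{v+s(z_{t+1}-y')}{1-s}.
$$
Since $\|y''-z_{t+1}\|_\infty\le(r+2sR)/(1-s)<1/R$, both points on the right lie in $D$. ■

Let $Q$ be the power of two with $1/\mu\le Q<2/\mu$. Divide $[-\frac12,\frac12]$ into $Q$ equal cells, and let $\mathbb G$ be the set of their midpoints. Rounding $x_0$ to midpoints gives a uniform vector $q\in\mathbb G^d$.

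Every function on $\mathbb G^d$ has an orthogonal decomposition $F=\sum_SF_S$ over the subsets $S\subseteq\{1,\dots,d\}$. Here $F_S$ depends only on $q_S$, and $\|F_S\|_\infty\le2^{|S|}\|F\|_\infty$. The noise operator is $(\mathsf T_\rho F)(q)=\mathbb EF(q')$, where each coordinate of $q$ is independently kept with probability $\rho$ and otherwise resampled. It preserves means and multiplies $F_S$ by $\rho^{|S|}$.

On the convex set of feasible paths $\mathbf x=(x_0,\dots,x_N)$, define the concave function
$$\Phi(\mathbf x)=(1-\beta)\sum_{t<N}\beta^th(x_t,x_{t+1})\in[-1,0].$$

**Lemma 4.3.** *There are an integer $1\le k\le C\varepsilon^{-1}\ln\Gamma$, maps*
$$
p_t(q)=\sum_{|S|\le k}p_{t,S}(q_S),\qquad\|p_{t,S}\|_\infty\le2^kR\qquad(1\le t\le N),
$$
*a set $\Omega\subseteq\mathbb G^d$ of probability at least $1-\theta$, and a function $\phi:\mathbb G^d\to[-1,0]$ such that:*

*(i) $\mathbb E\phi\ge(1-\beta)\mathbb EJ^o(x_0)-3\theta$;*

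*(ii) for $q\in\Omega$, every $\mathbf x$ with $\|x_0-q\|_\infty\le\mu$ and $\|x_t-p_t(q)\|_\infty\le\mu/2$ for $1\le t\le N$ is feasible and satisfies $\Phi(\mathbf x)\ge\phi(q)-\theta$.*

*Proof.* Choose an optimal path measurably in $x_0$, and let $\mathbf a(q)$ be the conditional mean of its first $N+1$ states given $q$. This is a feasible path starting at $q$. Jensen's inequality and $h\le0$ give $\mathbb E\Phi(\mathbf a)\ge(1-\beta)\mathbb EJ^o$.

Let $\mathbf b(q)$ be any feasible path starting at $2q\in X$. Define
$$
\rho=\frac1{(1+3\theta)(1-\theta)}\le e^{-\theta/2},\qquad \mathbf m=\mathsf T_\rho\big[(1-3\theta)\mathbf a+3\theta\mathbf b\big],\qquad\phi=\Phi(\mathbf m).
$$
Each $\mathbf m(q)$ is an average of feasible paths, so it is feasible, and Jensen's inequality gives (i).

The path $\mathbf m(q)$ starts at $\rho(1+3\theta)q$. Hence $\mathbf p^*=(1-\theta)\mathbf m+\theta\mathbf z$ starts exactly at $q$. Any sequence within supremum distance $\mu$ of $\mathbf p^*(q)$ equals $(1-\theta)\mathbf m(q)+\theta\mathbf z'$, with $\mathbf z'$ feasible by Lemma 4.2. Such a sequence is feasible and has $\Phi\ge\phi(q)-\theta$.

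Let $p_t$ consist of the components of $p_t^*$ with $|S|\le k$. By orthogonality,
$$
\mathbb E|p_t-p_t^*|^2\le dR^2\rho^{2k}. \tag{10}
$$
Take the least $k$ with $4NdR^2\rho^{2k}\le\theta\mu^2$, and let $\Omega$ be the set where $\max_t\|p_t-p_t^*\|_\infty\le\mu/2$. Markov's inequality completes the proof. ■

### 4.2. From the plan to a stationary policy

*Proof of Theorem 4.1.* Let $\delta$, and then $\zeta$, be the largest integer powers of two with
$$
\delta\le\frac{\mu}{8(d+1)^k},\qquad (NQ+2)\,\zeta\le\frac{\theta\delta}{d}.
$$
Both are at least $\Gamma^{-Ck}$. Enumerate the pairs $(t,v)\in\{1,\dots,N\}\times\mathbb G$ by $j(t,v)\in\{1,\dots,NQ\}$, and put
$$
I_{t,v}=\delta\mathbb Z+\zeta j(t,v)+[-\zeta/4,\zeta/4].
$$
Let $I_{0,v}$ be the cell of $v$ with the set $\delta\mathbb Z+(-\zeta,(NQ+1)\zeta)$ removed. Cell endpoints belong to $\delta\mathbb Z$, so all these sets are at mutual distance at least $\zeta/2$.

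Say that $x$ has *type* $(t,q)$ if its $i$-th coordinate lies in $I_{t,q_i}$ for every $i$. With probability at least $1-\theta$, the initial state has type $(0,q)$.

Round every value of every $p_{t,S}$ to $\delta\mathbb Z^d$. Add $\zeta j(t,q_i)$ to the $i$-th coordinate of the term with $S=\{i\}$, and merge the constant term into the one with $S=\{1\}$. The result is a map
$$
P_t(q)=\sum_{1\le|S|\le k}P_{t,S}(q_S)\qquad\text{with}\qquad\|P_t-p_t\|_\infty\le\mu/4 .
$$
Every point within supremum distance $\zeta/4$ of $P_t(q)$ has type $(t,q)$.

Let $\varphi_{t,v}(s)=(1-2\operatorname{dist}(s,I_{t,v})/\zeta)_+$. It equals $1$ on $I_{t,v}$ and $0$ on the other sets. Writing $x^{(i)}$ for the coordinates of $x$, define
$$
f^*(x)=\sum_{t=0}^{N-1}\ \sum_{1\le|S|\le k}\ \sum_{v\in\mathbb G^S}P_{t+1,S}(v)\prod_{i\in S}\varphi_{t,v_i}(x^{(i)}). \tag{11}
$$
If $x$ has type $(t,q)$ with $t<N$, then $f^*(x)=P_{t+1}(q)$.

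Let $f$ be any policy within $\zeta/4$ of $f^*$ at all points of $[-R,R]^d$ that have a type. With probability at least $1-2\theta$, $x_0$ has type $(0,q)$ and $q\in\Omega$. In that case, induction and Lemma 4.3 (ii) show that for $1\le t\le N$ the state $x_t$ has type $(t,q)$, lies within $\mu/2$ of $p_t(q)$, and belongs to $X$. So the first $N$ transitions are feasible and $\Phi\ge\phi(q)-\theta$.

The later stages cost at most $\beta^N\le\theta$, and the exceptional initial states cost at most $2\theta$. With Lemma 4.3 (i), we obtain $\mathcal E(f)\le7\theta<\varepsilon$. It remains to realize such an $f$.

(i) On $[-R,R]$, each $\varphi_{t,v}$ is a linear combination of $O(R/\delta)$ functions $(s-b)_+$. These form the first hidden layer. For $s_i\in\{0,1\}$ one has
$$\prod_{i\in S}s_i=\Big(\sum_{i\in S}s_i-|S|+1\Big)_+ .$$
So at most $N(1+dQ)^k$ units in a second layer compute the products in (11) at all points that have a type. Neither layer depends on the problem. The output weights are multiples of $\zeta$ bounded by $C2^kR$. The numbers of units and bits are therefore at most $\Gamma^{Ck}$.

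(ii) Replace each $\varphi_{t,v}$ by its Bernstein polynomial on $[-R,R]$ of degree $n$. It takes values in $[0,1]$ and has error at most $CR/(\zeta\sqrt n)$. For some $n\le\Gamma^{Ck}$, (11) changes by at most $\zeta/8$. The resulting monomials involve at most $k$ variables, each to a power at most $n$. All such exponents form a downward closed set with at most $(1+dn)^k\le\Gamma^{Ck^2}$ elements. Apply Lemma A.1 with accuracy $\zeta/8$. ■

**Remark 4.4.** Suppose $X=[-1,1]^d$, $D=X\times X$, and $h$ has Euclidean Lipschitz constant at most $\kappa/\sqrt d$, with $\kappa\ge1$. Then three hidden layers and $\Gamma^{C\varepsilon^{-1}\ln(\kappa/\varepsilon)}$ units suffice, a number polynomial in $d$.

To see this, take $R=1$ and the least $k$ with $2\kappa\rho^k\le\theta$. Use the third layer to clip the rounded plan to $[-1,1-\delta]$ before adding the terms $\zeta j(t,q_i)$. Types are then preserved for every $q$. The path is coordinatewise within $|p_t-p_t^*|$ of a sequence at supremum distance at most $\mu$ from $\mathbf p^*$. By (10), this costs at most $2\kappa\rho^k\le\theta$, which replaces the contribution of $q\notin\Omega$.

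## 5. A MATCHING LOWER BOUND FOR POLICIES

**Theorem 5.1.** *Fix $\beta$ and $0<\varepsilon\le(1-\beta)/20$. For all large $d$ and all $R\ge d$,*
$$\ln\mathsf P(d,R,\varepsilon)\ge c\,(1-\beta)\,\varepsilon^{-1}\ln^2d .$$

*Proof.* Put $s=10\varepsilon/(1-\beta)$, $n=\lfloor d^{1/4}\rfloor$, $m=d-n$ and $\Lambda=d^{1/8}$. Let $k$ be the largest even integer with $(1-s)^k\ge2/\Lambda$, so that $k$ is of order $s^{-1}\ln d$. Let $G$ be an $m\times n^k$ matrix with independent $N(0,1/m)$ entries. For unit vectors $u\in\mathbb R^n$, put $\chi(u)=Gu^{\otimes k}$.

With probability at least $1/2$,
$$
|\langle\chi(u),\chi(v)\rangle-\langle u,v\rangle^k|\le d^{-1/4}\qquad\text{for all unit }u,v. \tag{12}
$$
Indeed, with probability at least $3/4$ one has $\|G\|\le2n^{k/2}$, and then the left side is $5kn^k$-Lipschitz in each argument. A $d^{-k}$-net of the sphere has $\exp(o(\sqrt d))$ points. For each pair of them, Bernstein's inequality bounds the probability of a deviation above $d^{-1/4}/2$ by $2e^{-c\sqrt d}$.

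Assume (12). Let $X=[-1,1]^d$, write $x=(\xi,y)\in\mathbb R^n\times\mathbb R^m$, and define
$$
F(\xi,y')=\max_{|u|=1}\Big\{\frac{\langle u,\xi\rangle}{\sqrt n}-\Lambda\langle\chi(u),y'\rangle\Big\},
$$
$$
D=\{(x,x')\in X\times X:\ |y'|\le1,\ F(\xi,y')\le2\},\qquad h=-F_+/2 .
$$
Every $D(x)$ contains $[-1/d,1/d]^d$, so Assumption 2.1 holds.

Write $\xi_0=a\sqrt n\,v$ with $|v|=1$ and $a\ge0$. Then $a\le1/2$ and $\mathbb Ea\ge1/4$. Consider the path with $x_1=(0,\chi(v)/2)$ and $x_t=0$ for $t\ge2$. By (12),
$$
F(\xi_0,y_1)\le\max_{|t|\le1}\{at-\Lambda t^k/2\}+d^{-1/8}\le a(1-s)+d^{-1/8},
$$
because the expression in braces is negative for $t\ge1-s$ and $k$ is even. The later rewards vanish. Hence
$$J^o(x_0)\ge-\big(a(1-s)+d^{-1/8}\big)/2 .$$

Now fix a policy $f$ independently of $G$. Let $g(x_0)$ be the $y$-block of $f(x_0)$ if its norm is at most one, and $0$ otherwise. Whether or not the first transition is feasible,
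$$J_f(x_0)\le-\big(a-\Lambda|\langle\chi(v),g(x_0)\rangle|\big)/2 .$$
With $Z(G)=\mathbb E_{x_0}|\langle Gv^{\otimes k},g(x_0)\rangle|$, it follows that
$$
\mathcal E(f)\ge\tfrac54\varepsilon-d^{-1/8}-\Lambda Z(G). \tag{13}
$$

We have $\mathbb E_GZ\le m^{-1/2}$. Also, $Z$ is $\|M\|^{1/2}$-Lipschitz in the Frobenius norm, where $M=\mathbb E\,v^{\otimes k}(v^{\otimes k})^\top$. If $v'$ is an independent copy of $v$, then
$$
\|M\|^2\le\|M\|_F^2=\mathbb E\langle v,v'\rangle^{2k}\le(16k/n)^k+e^{-cn}\le n^{-k/2}.
$$
Here we used $\mathbb P(a<1/4)\le e^{-cn}$ and Khintchine's inequality in the form $\mathbb E\langle\xi_0,v'\rangle^{2k}\le k^k$. Gaussian concentration [2, Theorem 5.6] now gives
$$
\mathbb P\big(Z>2m^{-1/2}\big)\le\exp(-n^{k/4}/2).
$$

For any family specified by at most $n^{k/4}/2$ bits, some $G$ therefore satisfies (12) and has $Z\le2m^{-1/2}$ for all members. By (13), all of them have loss greater than $\varepsilon$. Finally, $\ln(n^{k/4}/2)\ge cs^{-1}\ln^2d$. ■

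Theorem 1.1 follows from Proposition 3.1 and Theorems 3.2, 4.1 and 5.1.

## 6. VALUE VERSUS POLICY FUNCTION APPROXIMATION

### 6.1. What favors policies

- The advantage suggested in [8] persists over an infinite horizon, and it separates quasi-polynomial from nearly exponential size.
- The policy bound is quasi-polynomial also in the effective horizon $1/(1-\beta)$. It requires neither stable optimal dynamics nor a Lipschitz optimal policy.
- The obstruction in Theorem 3.2 comes from maximizing the true reward plus a function of the next state alone. The hard problems are solved almost optimally by copying blocks of coordinates. Functions of both states escape the obstruction, since $-|y-f(x)|^2$ reproduces any feasible policy $f$.

### 6.2. What limits the comparison

- The mean over initial states is essential. Take $e^{cd}$ vectors $\sigma\in\{-1,1\}^{d-1}$ with pairwise inner products at most $(d-1)/4$, and arbitrary signs $b_\sigma$. Consider, after normalization, the unconstrained reward $-\max_\sigma\{\langle\sigma,\xi\rangle/(d-1)-b_\sigma y'/8\}$, with $y'\in[-1,1]$. A policy with small loss at every state with $\xi=\sigma/2$ reveals all the $b_\sigma$, so it needs $e^{cd}$ bits.
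- The policy of Theorem 4.1 need not be close to an optimal policy. It is tied to the initial distribution, and it needs $O(\varepsilon^{-1}\ln^2\Gamma)$ correct binary digits in each state coordinate.
- The results concern representation. They give no training algorithm, and the constants in Theorem 3.2 make it an asymptotic statement.

## 7. EXTENSIONS

The proof of Theorem 4.1 never uses time invariance. It gives a single stationary network also when $D$ and $h$ depend on $t$, provided Assumption 2.1 holds at every stage.

Three questions remain open here. First, we do not know whether $\mathsf V$ is at least $e^{cd}$ at one fixed accuracy, since our exponent approaches one only as $\varepsilon\to0$. Second, Theorem 3.2 does not cover multistage lookahead, or smooth strongly concave rewards whose condition number is independent of $d$. Third, noise in the state transition can erase the digits used in Section 4.2, so stochastic dynamics need a further idea.

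## APPENDIX

The random offsets below use the familiar race of exponential clocks; compare [13].

*Proof of Lemma 3.3.* Let $E_\sigma=-\ln V_\sigma$, where the $V_\sigma$ are independent exponential variables of mean one. Then $\max_\sigma|E_\sigma|\le K$ with probability $1-o(1)$.

Fix $\xi$ and put $W=\sum_\sigma e^{400\langle\sigma,\xi\rangle}$. The variables $Y_\sigma=We^{-S_\sigma(\xi)}$ are independent exponentials whose rates $\lambda_\sigma$ sum to one. Their minimum $Y$ is exponential of mean one. Given $Y$ and the minimizing address $\sigma$, each other $Y_\tau-Y$ is exponential with rate $\lambda_\tau$. The left side of (1) equals $\sum_{\tau\ne\sigma}(Y/Y_\tau)^2$, and its conditional mean is at most
$$
\sum_{\tau\ne\sigma}\lambda_\tau\int_0^\infty\frac{Y^2}{(Y+s)^2}\,ds\le Y .
$$
So (1) holds with probability at least $\frac12\mathbb P(Y\le\frac14)>0.11$. Integrating over $\xi$ gives a choice of offsets in $[-K,K]$ for which $\Xi$ has measure at least $1/10$. ■

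The last lemma is the classical finite-difference construction [12, 16].

**Lemma A.1.** *Let $\mathcal A\subset\mathbb N^d$ be finite and downward closed. A polynomial map with exponents in $\mathcal A$ can be approximated arbitrarily well on a compact set by a one-hidden-layer network with $|\mathcal A|$ units, of either kind listed in Theorem 4.1 (ii).*

*Proof.* If $\psi\in\mathcal C^\infty(\mathbb R)$ is not a polynomial, there is $b$ with $\psi^{(j)}(b)\ne0$ for all $j\ge0$ [16, Section 3]. Take the forward difference of multi-order $\nu$ and step $s$ of $w\mapsto\psi(b+\langle w,x\rangle)$ at $w=0$, and divide it by $s^{|\nu|}\psi^{(|\nu|)}(b)$. As $s\to0$, the result converges to $x^\nu$ uniformly on compact sets. For all $\nu\in\mathcal A$ it uses only the units with $w\in s\mathcal A$.

For Gaussian units, apply this with $\psi=\exp$ and use
$$e^{\langle w,x\rangle}=\lim_{s\downarrow0}e^{|w|^2/(4s)}\,e^{-s|x-w/(2s)|^2},$$
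which also holds uniformly on compact sets. ■
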